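# How much weak alignment can a large stepsize buy in logistic regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao (2026) showed that gradient descent on separable data soon correlates with the max-margin direction, at a level comparable to the margin $\gamma$. That paper asked whether the level can be raised, and what a large stepsize would do. We determine the best level that holds along the whole trajectory, for the logistic loss, zero initialization and every constant stepsize $\eta$. For $n$ points in dimension at least three with mean margin $\bar\gamma\le1/2$, it equals

$$\gamma+\sqrt{\gamma\bar\gamma\,\min\{1,(1+\eta)/\log n\}}$$

up to absolute constants. A large stepsize therefore lifts the guarantee from $\gamma$ to $\sqrt{\gamma\bar\gamma}$, and no constant stepsize lifts it further. We also find the exact leading constant for large samples and small margins. The squared level grows linearly in $\eta$ until the critical stepsize $4\log n/(1-\bar\gamma)$, and stays at $4\gamma\bar\gamma/(1-\bar\gamma)$ beyond it.

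## 1 Introduction

Let $\mathbf z_1,\dots,\mathbf z_n$ be linearly separable training points, each already multiplied by its label. Logistic regression minimizes $L(\mathbf w)=n^{-1}\sum_i\ell(\langle\mathbf w,\mathbf z_i\rangle)$, where $\ell(m)=\log(1+e^{-m})$, through the iteration

$$\mathbf w(t+1)=\mathbf w(t)-\eta\nabla L(\mathbf w(t)),\qquad t=0,1,2,\dots$$

The direction $\mathbf u(t)=\mathbf w(t)/\|\mathbf w(t)\|$ approaches the max-margin direction $\mathbf u_*$, but only at a logarithmic rate [7]. Bao [1] studied what can be guaranteed much earlier. The resulting *weak alignment* $\langle\mathbf u(t),\mathbf u_*\rangle$ has order $\gamma$ in general, and reaches $\sqrt\gamma$ when the data mean has margin near one. Two questions close that paper: whether the level can be improved, and whether stepsizes beyond the stable range help.

We answer both for the logistic loss started at the origin. The first iterate then points along the data mean, so its alignment is at least $\bar\gamma$. The problem is how much of this alignment can later be lost.

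Theorem 6 gives matching bounds in all of $n,\gamma,\bar\gamma,\eta$. Stepsizes help until they reach order $\log n$. After that, oscillation in one coordinate drives a drift in another, which cancels any further gain. Theorem 7 locates this transition exactly for large $n$ and small $\gamma$.

### 1.1 Setup

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\mathbb E$ for the average over $i\in[n]$, and $\Delta f(t)=f(t+1)-f(t)$. The points satisfy $\|\mathbf z_i\|\le1$, may repeat, and have mean $\bar{\mathbf z}=\mathbb E\mathbf z_i$.

For $n\ge2$ and $0<\gamma\le\bar\gamma<1$, let $\mathcal D_d(n,\gamma,\bar\gamma)$ be the class of such datasets in $\mathbb R^d$ whose maximum margin is exactly $\gamma$ and which satisfy $\langle\mathbf u_*,\bar{\mathbf z}\rangle\ge\bar\gamma$. We take $\mathbf w(0)=\mathbf 0$ unless stated otherwise. Our object is the *alignment floor*

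$$\mathcal A_d(n,\gamma,\bar\gamma,\eta)=\inf_{\mathcal D_d(n,\gamma,\bar\gamma)}\ \inf_{t\ge1}\ \langle\mathbf u(t),\mathbf u_*\rangle .$$

In the language of [1], $1-\mathcal A_d$ is the smallest error tolerance that is maintained throughout training.

### 1.2 Related work

Ji and Telgarsky [3, 4] made the dependence of the implicit bias on $n$ explicit. For the exponential loss and stable stepsizes, their margin bound in [4] gives alignment at least $1-(1+\log n)/(\gamma\|\mathbf w\|)$. This is informative only once $\|\mathbf w\|$ exceeds $\gamma^{-1}\log n$. Their lower bound in [4] hides a single support vector among many copies of another point, and Shamir [6] gives a related lower bound. We borrow this device.

For large stepsizes, Wu, Braverman and Lee [11] split the iterate along and across $\mathbf u_*$, and bound the orthogonal part by data-dependent constants. Wu, Bartlett, Telgarsky and Yu [12] established the division into an oscillatory and a stable stage. Its duration is studied further in [2] for planar data and in [10] in general. The norm bounds in [10, 12] scale as $\eta/\gamma$, which yields no alignment beyond order $\gamma$. Tyurin [9] identified the limit $\eta\to\infty$ with the batch perceptron, and we use this limit in Section 4.1.

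Closest to our question, Tarmoun et al. [8] show on symmetric data that large steps can amplify orthogonal components and affect finite-time alignment. They leave the characterization of this dependence open. We determine its worst-case size.

### 1.3 Review of weak alignment

The level obtained in [1] is $c_0$, where $c_0^2$ is the smaller root of

$$U^2-(1+2\gamma\bar\gamma-\bar\gamma^2)U+\gamma^2=0 .$$

It is derived for gradient flow from a nonzero initialization, and for small-step descent on the exponential loss. For fixed $\bar\gamma<1$ we have $c_0\sim\gamma/\sqrt{1-\bar\gamma^2}$ as $\gamma\to0$, while $c_0\to\sqrt\gamma$ as $\bar\gamma\to1$.

That proof finds the region in which alignment is forced to increase. Above $c_0$ alignment can decrease, so a higher guarantee has to limit the accumulated loss. We do this by comparing the squared orthogonal component with the progress along $\mathbf u_*$, as in Novikoff's perceptron argument [5].

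## 2 Structural properties on parallel and orthogonal components

Let $q(m)=-\ell'(m)=1/(1+e^m)$. We use the elementary bounds

$$\ell''\le q\le\ell,\qquad q(m+s)\le e^{|s|}q(m),\qquad \tfrac12e^{-m}\le q(m)\le e^{-m}\quad(m\ge0).$$

Put $m_i=\langle\mathbf w,\mathbf z_i\rangle$, $q_i=q(m_i)$, $G=\mathbb Eq_i$ and $\mathbf g=-\nabla L=\mathbb E[q_i\mathbf z_i]$. Decompose

$$\mathbf w=W\mathbf u_*+\mathbf v,\qquad \mathbf g=h\,\mathbf u_*+\mathbf g_\perp,\qquad \mathbf v,\mathbf g_\perp\perp\mathbf u_* ,$$

and let $\theta$ be the angle between $\mathbf w$ and $\mathbf u_*$. Then

$$\Delta W=\eta h,\qquad \|\mathbf g\|\le G\le h/\gamma,\qquad \Delta\|\mathbf v\|^2=2\eta\langle\mathbf v,\mathbf g\rangle+\eta^2\|\mathbf g_\perp\|^2. \tag{1}$$

From the origin this gives $\cos\theta(t)\ge\gamma$ for all $t\ge1$, and $W(1)\ge\eta\bar\gamma/2$.

The next two lemmas use known ideas: compare the first with [4, 10], and the second with [12]. We include their short proofs.

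**Lemma 1 (Orthogonal drift).** *If $W\ge0$, then $\langle\mathbf v,\mathbf g\rangle\le G\min\{\log(2n),\log(1/L)\}$.*

*Proof.* Convexity gives $\ell(a)\ge\ell(m_i)-q_i(a-m_i)$ for every $a$. Average over $i$ and take $a=\log(1/L)$, for which $\ell(a)\le L$. This yields $\langle\mathbf w,\mathbf g\rangle\le G\log(1/L)$, and hence

$$\langle\mathbf v,\mathbf g\rangle=\langle\mathbf w,\mathbf g\rangle-Wh\le G\,[\log(1/L)-\gamma W].$$

By margin duality, $\gamma\mathbf u_*$ lies in the convex hull of the data. Thus some $m_i\le\gamma W$, and $L\ge e^{-\gamma W}/(2n)$. Both bounds follow. ∎

**Lemma 2 (Stable stage).** *If $L(\mathbf w(t))\le1/\eta$, the same holds at all later times.*

*Proof.* Each margin moves by at most $\eta\|\mathbf g\|\le\eta G\le\eta L\le1$. Taylor's formula, with $\int_0^1(1-s)e^s\,ds<1$, gives $\Delta L\le-\eta\|\mathbf g\|^2+G\eta^2\|\mathbf g\|^2\le0$. ∎

The perceptron argument bounds the last term of (1) by $\eta^2G$. We can do better because the possible gradients cluster around a fixed center.

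**Lemma 3 (Centered gradients).** *Write $\mathbf z_i=a_i\mathbf u_*+\boldsymbol\zeta_i$ with $\boldsymbol\zeta_i\perp\mathbf u_*$. Set $\mathbf c=\frac12\mathbb E[(1-a_i)\boldsymbol\zeta_i]$ and $\omega=\sqrt{1-\bar\gamma^2}$. Then $\mathbb E\|\boldsymbol\zeta_i\|\le\omega$, and*

$$\|\mathbf g_\perp\|^2-\langle\mathbf g_\perp,\mathbf c\rangle\le\Big(\frac{1-\bar\gamma}2+\gamma\omega\Big)\frac h\gamma .$$

*Proof.* The first claim is Jensen's inequality applied to $\|\boldsymbol\zeta_i\|\le\sqrt{1-a_i^2}$. Next,

$$\mathbf g_\perp-\mathbf c=\mathbb E\big[(1-a_i)(q_i-\tfrac12)\boldsymbol\zeta_i\big]+\mathbb E[a_iq_i\boldsymbol\zeta_i]$$

has norm at most $(1-\bar\gamma)/2+h$. Apply Cauchy–Schwarz together with $\|\mathbf g_\perp\|\le\min\{h/\gamma,\omega\}$. ∎

## 3 Main result

We first turn these estimates into bounds on the angle. For $W\ge W_0>0$ we will use

$$\frac{W-W_0}{W^2}\le\frac1{4W_0}. \tag{2}$$

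**Lemma 4 (Retention of alignment).** *For any initialization, if $W(s)>0$ and $t\ge s$, then*

$$\tan^2\theta(t)\le\tan^2\theta(s)+\frac{\eta+2\log(2n)}{4\gamma W(s)} .$$

*Proof.* By (1) and Lemma 1, $\Delta\|\mathbf v\|^2\le(\eta+2\log(2n))\,\Delta W/\gamma$. Sum from $s$ to $t-1$, divide by $W(t)^2$, and apply (2). ∎

The sum $\eta+2\log(2n)$ can be replaced by a maximum. This is the source of the sharp transition.

**Lemma 5 (Retention of alignment, refined).** *Let $\mathbf w(0)=\mathbf 0$ and $\eta\ge1$. Define*

$$B_1=\eta\Big(\frac{1-\bar\gamma}2+\gamma\omega\Big)+2\log\eta,\qquad B_2=2\log(2n)+1 .$$

*Then for all $t\ge1$,*

$$\tan\theta(t)\le\frac{\omega}{\bar\gamma}+\sqrt{\frac{\max\{B_1,B_2\}}{2\eta\gamma\bar\gamma}} .$$

*Proof.* Let $\tau\le\infty$ be the first time $t\ge1$ with $L\le1/\eta$. For $1\le t<\tau$, Lemmas 1 and 3 give

$$\Delta\big\|\mathbf v-\tfrac\eta2\mathbf c\big\|^2=2\eta\langle\mathbf v,\mathbf g\rangle+\eta^2\big(\|\mathbf g_\perp\|^2-\langle\mathbf g_\perp,\mathbf c\rangle\big)\le B_1\,\Delta W/\gamma .$$

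We have $\mathbf v(1)-\frac\eta2\mathbf c=\frac\eta4\mathbb E[(1+a_i)\boldsymbol\zeta_i]$ and $\frac\eta2\mathbf c=\frac\eta4\mathbb E[(1-a_i)\boldsymbol\zeta_i]$. The norms of these two vectors add up to at most $\eta\omega/2$. Hence, for $1\le t\le\tau$,

$$\|\mathbf v(t)\|\le\frac{\eta\omega}2+\sqrt{\max\{B_1,B_2\}\,\frac{W(t)-W(1)}\gamma}. \tag{3}$$

For $t\ge\tau$, Lemma 2 gives $\eta G\le1$, so (1) and Lemma 1 give $\Delta\|\mathbf v\|^2\le B_2\Delta W/\gamma$. Since $(A+\sqrt x)^2+y\le(A+\sqrt{x+y})^2$ for $A,x,y\ge0$, inequality (3) extends to all $t$. Divide by $W(t)$, then use (2) and $W(1)\ge\eta\bar\gamma/2$. ∎

Lemma 4 has the right order, and Lemma 5 has the right leading constant.

> **Theorem 6 (Alignment floor at every stepsize).** *Let $d\ge3$, $n\ge16$, $0<\gamma\le\bar\gamma\le1/2$ and $\eta>0$. With $\mu=\min\{1,(1+\eta)/\log n\}$,*
> $$\mathcal A_d(n,\gamma,\bar\gamma,\eta)\asymp\gamma+\sqrt{\gamma\bar\gamma\mu}.$$
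> *Moreover, on some dataset in the class the alignment remains $\lesssim\gamma+\sqrt{\gamma\bar\gamma\mu}$ for at least $n(1+\eta^{-1})e^{\gamma\bar\gamma\eta/2}$ consecutive iterations.*

> **Theorem 7 (Critical stepsize).** *Fix $d\ge3$, $\bar\gamma\in(0,1)$, and stepsizes with $\eta_n/\log n\to\beta\in(0,\infty]$. Then*
> $$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \frac{\mathcal A_d(n,\gamma,\bar\gamma,\eta_n)^2}{\gamma\bar\gamma}=\min\Big\{\beta,\ \frac4{1-\bar\gamma}\Big\},$$
> *and the same holds with $\liminf$ in place of $\limsup$.*

To compare with [1], fix $\bar\gamma\le1/2$ and let $\gamma$ be small.

- For $\eta\le1$, the floor has order $\gamma+\sqrt{\gamma/\log n}$. From the origin, order $\gamma$ is attained only by datasets of size $e^{\Omega(1/\gamma)}$.
- For $\eta\ge\log n$, every dataset keeps alignment $\Omega(\sqrt\gamma)$ from the first step onward. In [1] this order required $\bar\gamma\approx1$.
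- No constant stepsize guarantees more than order $\sqrt\gamma$.

In the remaining corner, where $\bar\gamma\to1$ and $\eta/\log n\to\infty$ with $\gamma$ fixed, Lemma 5 shows that the floor tends to $1$, whereas $c_0\to\sqrt\gamma$.

### 3.1 Proof of the guarantees in Theorems 6 and 7

Let $s=\lceil1/\eta\rceil$. We always have $\|\mathbf w(t)\|\le\eta t$, so for $t<s$ every $q_i$ exceeds $q(1)>1/4$. Consequently

$$\cos\theta(t)\ge\bar\gamma/4\quad(1\le t\le s),\qquad W(s)\ge\eta s\bar\gamma/4\ge\bar\gamma\max\{1,\eta\}/4 . \tag{4}$$

Lemma 4 now gives, for every $t\ge1$,

$$\frac1{\cos^2\theta(t)}\le\frac{16}{\bar\gamma^2}+\frac{\eta+2\log(2n)}{\gamma\bar\gamma\max\{1,\eta\}}\le\frac{25}{\gamma\bar\gamma\mu}.$$

Thus $\mathcal A_d\ge\max\{\gamma,\frac15\sqrt{\gamma\bar\gamma\mu}\}$. This holds for all $d$, all $n\ge2$ and all $\bar\gamma<1$.

In the setting of Theorem 7, $\max\{B_1,B_2\}/\eta_n\to\max\{(1-\bar\gamma)/2+\gamma\omega,\ 2/\beta\}$. Substituting into Lemma 5 and letting $\gamma\to0$ proves "$\ge$" for the $\liminf$. Section 4 proves "$\le$" for the $\limsup$.

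**Remark 8 (Nonzero initialization).** Suppose $\|\mathbf w(0)\|\le\rho$ and $\eta\ge2\rho/(q(\rho)\bar\gamma)$. Then $W(1)\ge\eta q(\rho)\bar\gamma/2$ and $\|\mathbf w(1)\|\le2\eta$. Lemma 4 gives $\cos\theta(t)\gtrsim q(\rho)\sqrt{\gamma\bar\gamma\min\{1,\eta/\log n\}}$ for all $t\ge1$. One large step thus replaces both the escape stage and the weak alignment stage of [1].

### 3.2 Lower bound on the alignment error

We complete the proof of Theorem 6 with a dataset in $\mathbb R^3$, and write $\mathbf w=(W,x,y)$. The *mass* $p_k$ of a point is its multiplicity divided by $n$. Its *activity* is $S_k(t)=\eta p_k\sum_{s<t}q_k(s)$, so that $\mathbf w=\sum_kS_k\mathbf z_k$.

Set $p=\lfloor n/16\rfloor/n\in[\frac1{32},\frac1{16}]$ and

$$p_A=1-3p-\tfrac1n\ge\tfrac34,\qquad \sigma=\frac p{2p_A}\le\tfrac1{24},\qquad \varepsilon=\tfrac14\min\Big\{1,\sqrt{\frac\gamma{\bar\gamma\mu}}\Big\}\ge\frac\gamma4 .$$

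| Point | Position | Mass | Role |
|---|---|---|---|
| $\mathbf z_A$ | $(4\bar\gamma/3,\ 1/2,\ \sigma)$ | $p_A$ | supplies the mean margin |
| $\mathbf z_P$ | $(\gamma,\ 1/4,\ 0)$ | $p$ | switches $\mathbf z_A$ off |
| $\mathbf z_\pm$ | $(\gamma,\ \varepsilon,\ \pm1/2)$ | $p$ each | move $x$ outward |
| $\mathbf z_0$ | $(\gamma,\ 0,\ 0)$ | $1/n$ | fixes $\mathbf u_*$ |

All points lie in the unit ball and have first coordinate at least $\gamma$. Because of $\mathbf z_0$, the maximum margin is $\gamma$ and $\mathbf u_*=\mathbf e_1$. The mean margin is at least $\bar\gamma$. With $S_C=S_++S_-$,

$$x=\tfrac12S_A+\tfrac14S_P+\varepsilon S_C,\qquad W\le\tfrac43\bar\gamma S_A+\gamma x/\varepsilon+\gamma S_0 . \tag{5}$$

Put $\nu=\gamma W+\varepsilon x$. It increases with $t$, and $\mathbf z_\pm$ has margin $\nu\pm y/2$.

**Step 1: $\mathbf z_A$ has total activity $\lesssim1+\eta$.** The pair $\mathbf z_\pm$ changes $y$ by at most $\eta p/2$, with sign opposite to $y$. By induction $|y|\le\eta p/2+\sigma S_A$. Since $\sigma S_A(1)=\eta p/4$, for $t\ge1$ we obtain $|y|\le3\sigma S_A\le6\sigma x$.

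The margin of $\mathbf z_A$ therefore exceeds the nonnegative margin of $\mathbf z_P$ by at least $x/8$. Hence $q_A\le2e^{-x/8}q_P$, and $\Delta S_A\le256\,e^{-x/8}\Delta x$. Using $\Delta x\le\eta$ and $x(1)\ge3\eta/16$,

$$S_A(\infty)-S_A(1)\le256\int_{x(1)}^\infty e^{-\max\{x(1),\,r-\eta\}/8}\,dr\le256(\eta+8)e^{-\eta/50}. \tag{6}$$

**Step 2: $x$ becomes large before $\mathbf z_0$ matters.** We find a time $T\ge1$ with

$$\varepsilon x(T)\gtrsim M:=\max\{\eta,\log n\},\qquad S_0(T)\le32\,S_C(T). \tag{7}$$

Let $C_0$ be a sufficiently large absolute constant.

*Case $\eta\le C_0\log n$.* Let $T$ be the first time with $\varepsilon x\ge\log n$. Before $T$,

$$\max\{q_+,q_-\}\ge q(\nu)\ge e^{-\varepsilon x}q_0\ge q_0/n,$$

so $\Delta S_0\le32\Delta S_C$. If $T$ were infinite, all activities would be bounded. Then $\mathbf w$ would be bounded and the increments of the activities bounded below, a contradiction. This gives (7).

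*Case $\eta>C_0\log n$.* We show that $y$ keeps oscillating. Put $H=\eta p/4$ and $Y=y/2$, and let $T$ be the first time with $\nu\ge H/8$. We have $Y(1)=H/2$, and for $Y\ne0$,

$$Y(t+1)=-\operatorname{sign}(Y)\,\phi_\nu(|Y|)+e_t,$$

where

$$\phi_\nu(r)=H-r-\psi(r,\nu),\qquad \psi(r,\nu)=H\,[q(r-\nu)+q(r+\nu)],\qquad e_t=\tfrac\sigma2\Delta S_A .$$

By (6), $\sum_{t\ge1}e_t\le1$.

For $r\in[H/4,3H/4]$ and $\nu\in[0,H/8]$, we have $0\le-\partial_r\psi\le\psi\le2He^{-H/8}\le1$ and $\partial_\nu\psi\ge0$. So $\phi_\nu$ is positive and $1$-Lipschitz on this interval. It has a unique fixed point there, which lies in $[H/2-1/2,H/2]$ and is nonincreasing in $\nu$.

Let $r_t^*$ be this fixed point at $\nu(t)$, and let $r_t=|Y(t)|$. As long as $t+1<T$ and $r_t\in[H/4,3H/4]$,

$$|r_{t+1}-r^*_{t+1}|\le|r_t-r_t^*|+e_t+(r_t^*-r_{t+1}^*).$$

The last term telescopes. Induction gives $|r_t-r_t^*|\le2$, and hence $|r_t-H/2|\le3\le H/4$, for $1\le t<T$.

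Thus at every $t<T$, including $t=0$, one of $\mathbf z_\pm$ has nonpositive margin. It follows that $\Delta S_C\ge\eta p/2\ge\Delta S_0$, so $T$ is finite and $S_0(T)\le S_C(T)$. At time $T$, (5) gives $W\le2x+2\gamma x/\varepsilon\le10x$. Therefore $H/8\le\nu\le41\varepsilon x$, which proves (7).

**Step 3: Conclusion.** For $t\ge1$ we have $\Delta S_0\le(\eta/n)e^{-\gamma\bar\gamma\eta/2}$. Over the $n(1+\eta^{-1})e^{\gamma\bar\gamma\eta/2}$ iterations following $T$, the activity $S_0$ grows by at most $1+\eta\le2M$. By (7), $S_0\lesssim x/\varepsilon$ throughout this period. Combining (5)–(7) with $(1+\eta)/M\le2\mu$ gives

$$\cos\theta\le\frac Wx\lesssim\bar\gamma\mu\varepsilon+\frac\gamma\varepsilon\lesssim\gamma+\sqrt{\gamma\bar\gamma\mu}.$$

Theorem 6 follows. ∎

### 3.3 Case of planar data

The construction uses one orthogonal coordinate to oscillate and another to drift. Both are needed: in the plane, larger steps keep helping until the floor has order $\bar\gamma$.

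**Proposition 9.** *With $n,\gamma,\bar\gamma,\eta$ as in Theorem 6 and $\mu'=(1+\eta)/\log n$,*

$$\mathcal A_2(n,\gamma,\bar\gamma,\eta)\asymp\gamma+\min\{\bar\gamma,\sqrt{\gamma\bar\gamma\mu'}\}.$$

*Proof.* Now $\mathbf v$ is a scalar $v$ with $|\Delta v|\le\eta$. If $|v|<\eta$, the next value has modulus below $2\eta$. If $|v|\ge\eta$, then either $|v|$ does not increase, or Lemma 1 gives $\Delta(v^2)\le3v\Delta v\le3\log(2n)\Delta W/\gamma$. With $s$ as in (4), for $t\ge s$,

$$v(t)^2\le(2\eta s)^2+3\log(2n)\,\frac{W(t)-W(s)}\gamma .$$

By (2) and (4), $\tan^2\theta\lesssim\bar\gamma^{-2}+(\gamma\bar\gamma\mu')^{-1}$. Together with $\cos\theta\ge\gamma$, this proves the guarantee.

For the converse, delete the third coordinate in Section 3.2 and replace $\mu$ by $\mu'$ in $\varepsilon$. Step 1 and the first case of Step 2 apply for every $\eta$, with $M=\log n$. They give $\cos\theta(T)\lesssim\gamma+\sqrt{\gamma\bar\gamma\mu'}$. Also $\cos\theta(1)\le W(1)/x(1)\lesssim\bar\gamma$. ∎

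## 4 Sharp-constant analysis

To finish Theorem 7, we need datasets on which $\|\mathbf v\|^2$ grows at the rates $B_1$ and $B_2$ of Lemma 5. Both use a *fan* of light points with geometrically increasing masses. The heaviest misclassified point of the fan is almost orthogonal to $\mathbf v$, so the fan rotates $\mathbf v$ with almost no loss of length.

Let $\delta\le\min\{1/10,(1-\bar\gamma)/4\}$ be the reciprocal of an integer. Put $b=1-\delta$, $K=\delta^{-2}$ and $J=2^{K+1}-1$. We fix $\delta$ first, then take $\gamma$ small, and finally take $n$ large. Constants in $O(\delta)$ depend only on $\bar\gamma$.

Given $H,R,p>0$, the fan consists of the points

$$\mathbf f_j=(\gamma,\ bj\lambda,\ -b)\quad\text{with mass }2^jp,\qquad j=0,\dots,K,\qquad\lambda=\delta H/R .$$

They lie in the unit ball when $\gamma$ and $H/R$ are small enough in terms of $\delta$. All other points will have second coordinate zero, so $x$ is nonnegative and nondecreasing. Let $F(t)=\eta bp\sum_j2^jq_j(t)$ be the amount by which the fan lowers $y$ at step $t$. Set

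$$X=x+\delta R,\qquad \hat y=\min\{H,\ y-\gamma W/b\}.$$

**Lemma 10 (Fan).** *If $X(t)\le R$, then $\Delta(X^2)\ge2(\hat y-5\delta H)F$. This remains true for any weights $q_j\in[0,1]$ that are at least $1/2$ at nonpositive margins.*

*Proof.* We may assume $\hat y\ge0$. Let $j=\lfloor\hat y/(\lambda X)\rfloor$, which is at most $H/(\lambda\delta R)=K$. The margin of $\mathbf f_j$ is $\gamma W+b(j\lambda x-y)\le0$, so $q_j\ge1/2$. Therefore

$$\sum_i(j-i)2^iq_i\le\sum_{i<j}(j-i)2^i\le2^{j+1}\le4\sum_i2^iq_i .$$

It follows that $\Delta x=\eta bp\lambda\sum_ii2^iq_i\ge(j-4)\lambda F\ge(\hat y/X-5\lambda)F$. Multiply by $2X$ and use $\lambda X\le\delta H$. ∎

Each construction adds two points. An *anchor* supplies the mean margin, and a *driver* raises $y$. The segment between the driver and $\mathbf f_0$ contains $\gamma\mathbf e_1$, so the maximum margin is $\gamma$ and $\mathbf u_*=\mathbf e_1$. We write $S$ for the combined activity of the driver and the fan.

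### 4.1 Above the critical stepsize

**Lemma 11.** *For small $\gamma$ and any $\eta_n\to\infty$,*

$$\limsup_{n\to\infty}\mathcal A_3^2\le(1+O(\delta))\frac{4\gamma\bar\gamma}{1-\bar\gamma}.$$

*Proof.* We first analyze the batch perceptron. This is the iteration with $\eta=1$ and with $q$ equal to $1$, $1/2$ and $0$ at negative, zero and positive margins.

*The dataset.* The driver is $(\gamma,0,b)$, with mass $p_D=1-\bar\gamma-2\delta$. For an integer $N\ge J/\delta$, the fan has

$$p=\frac{p_D}{2N},\qquad H=bp_D,\qquad R^2=\frac{p_D\bar\gamma}{4\gamma}.$$

The anchor is $(a,0,0)$, with the remaining mass $p_A\in[\bar\gamma+\delta,\bar\gamma+2\delta]$ and with $a\in(\bar\gamma/p_A,1)$.

The anchor contributes only to the first step, so $W=ap_A/2+\gamma S$ for $t\ge1$. Every other margin equals $\gamma ap_A/2$ plus an element of a countable set that does not depend on $a$. We can thus choose $a$ so that no margin vanishes at any $t\ge1$.

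*The cycles.* Let $T$ be the first time with $S\ge\bar\gamma/(2\gamma)$. Up to $T$ we have $W\le\bar\gamma+2\delta<1$, provided $\gamma\le\delta$. Since $J$ is odd, $y(1)=bp(2N-J)/2$ and all later values of $y$ lie in $bp(\mathbb Z+\frac12)$. For $\gamma<b^2p/2$, this gives $|by|>\gamma W$. So for $1\le t<T$ there are only two kinds of step:

- If $y<0$, only the driver acts, and $y$ jumps up by $H$.
- If $y>0$, only the fan acts, and $y$ falls by $F\in[bp,\delta H]$.

In particular $T$ is finite and $y\in[-\delta H,H]$.

A *cycle* is a jump followed by the descent to the next negative value. The descent starts at height at least $(1-\delta)H$. Since $2yF\ge y^2-(y-F)_+^2$, it satisfies

$$2\sum yF\ge(1-\delta)^2H^2,\qquad \sum F\le(1+\delta)H .$$

A cycle therefore raises $S$ by at most $(2+\delta)p_D$. The steps before $T$ outside complete cycles contribute at most $5$ to $S$.

Suppose $X(T)\le R$. Since $\hat y\ge y-\delta H$, Lemma 10 shows that each complete cycle raises $X^2$ by at least $(1-O(\delta))p_D^2$. For small $\gamma$,

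$$X(T)^2\ge(1-O(\delta))\,\frac{p_D}2\Big(\frac{\bar\gamma}{2\gamma}-5\Big)\ge(1-O(\delta))R^2 .$$

Whether or not $X(T)\le R$, we conclude that $x(T)\ge(1-O(\delta))R$. Hence

$$\frac{W(T)^2}{x(T)^2}\le(1+O(\delta))\frac{4\gamma\bar\gamma}{1-\bar\gamma}.$$

*Return to gradient descent.* Choose multiplicities whose proportions converge to these masses as $n\to\infty$. For large $n$ the dataset belongs to $\mathcal D_3(n,\gamma,\bar\gamma)$. No perceptron margin vanishes after time zero, so by induction on $t$, $\mathbf w(t)/\eta_n$ converges to the perceptron iterate. Taking $t=T$ proves the lemma. ∎

### 4.2 Below the critical stepsize

Here the fan has only $J$ points in total. It is weak enough for the driver to keep a margin of almost $\log n$.

**Lemma 12.** *If $\eta_n/\log n\to\beta\in(0,\infty)$, then for small $\gamma$,*

$$\limsup_{n\to\infty}\mathcal A_3^2\le(1+O(\delta))\,\beta\gamma\bar\gamma .$$

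*Proof.* Write $\eta=\eta_n$ and $\Lambda=\log n$.

*The dataset.* The fan has

$$p=\frac1n,\qquad H=\frac{(1-2\delta)\Lambda}\delta,\qquad R^2=\frac{\eta\bar\gamma\Lambda}\gamma .$$

Then $H/R$ is small for small $\gamma$, uniformly in large $n$. The anchor is $(a,0,\delta)$, with mass $p_A=\lceil(\bar\gamma+\delta)n\rceil/n$ and $a=\bar\gamma/p_A$. It lies in the unit ball because $a\le1/(1+\delta)$. The driver is $(\gamma,0,\delta)$, with the remaining mass $p_D\ge\delta$. Thus

$$\Delta y=U-F,\qquad U=\eta\delta(p_Aq_A+p_Dq_D)\le\eta,\qquad F\le\eta J/n\le1 .$$

Take $\gamma<\min\{\delta,\delta/\beta,\bar\gamma\}$, and let $T$ be the first time with $S\ge\eta\bar\gamma/(2\gamma)$.

*An invariant region.* We claim that for $t\le T$,

$$W\le(\bar\gamma+\delta)\eta,\qquad 0\le y\le y_{\max}:=2\Lambda/\delta+\eta . \tag{8}$$

Assume (8) up to some $t<T$. Then $\gamma W\le\delta\Lambda$, and we have the following.

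- If $y\le H$, the driver's margin is at most $(1-\delta)\Lambda$. So $U\ge\frac12\eta\delta^2n^{\delta-1}\ge2F$, and $\Delta y\ge F$.
- If $y>H$, the next value of $y$ is at least $H-1$.
- If $y\ge2\Lambda/\delta$, then $U\le\eta n^{-2}$. Also $\mathbf f_0$ is misclassified, so $F\ge\eta b/(2n)$ and $y$ decreases.

These facts preserve the bounds on $y$.

At times $1,\dots,t$, the driver's margin is nonnegative and the anchor's exceeds it by $(a-\gamma)W\ge(\bar\gamma-\gamma)\eta\bar\gamma/2$. Thus $q_A\le o(1)\,q_D$ as $n\to\infty$, uniformly in time. Consequently

$$W(t+1)\le\frac{\eta\bar\gamma}2+(\gamma+o(1))\Big(\frac{\eta\bar\gamma}{2\gamma}+\eta\Big)\le(\bar\gamma+\delta)\eta .$$

This proves (8). It also bounds $q_D$ below uniformly in $t\le T$, so $T$ is finite.

*The work done by the fan.* Let $\Phi=\sum_{t<T}F(t)$. The driver's activity is $S(T)-\Phi/b$, so

$$y(T)\ge\delta\,(S(T)-\Phi/b)-\Phi=\delta S(T)-\Phi/b .$$

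Let $t_1$ be the first time with $y>H$, or $T$ if that comes earlier. Before $t_1$ we have $F\le\Delta y$, so these steps contribute at most $y_{\max}$ to $\Phi$. For small $\gamma$,

$$\sum_{t_1\le t<T}F(t)\ge b\delta S(T)-2y_{\max}\ge(1-2\delta)\frac{\delta\eta\bar\gamma}{2\gamma}.$$

For $t_1\le t<T$ we have $y\ge H-1$, and so $\hat y\ge(1-\delta)H$. If $X(T)\le R$, Lemma 10 gives

$$X(T)^2\ge2(1-6\delta)H\,(1-2\delta)\frac{\delta\eta\bar\gamma}{2\gamma}=(1-O(\delta))R^2 .$$

In either case $x(T)\ge(1-O(\delta))R$. By (8), $\cos^2\theta(T)\le(1+O(\delta))\gamma\bar\gamma\eta/\Lambda$. ∎

Since $\mathcal A_d\le\mathcal A_3$ for $d\ge3$, letting $\gamma\to0$ and then $\delta\to0$ in Lemmas 11 and 12 completes the proof of Theorem 7.

## 5 Discussion and open question

**Why the gain stops.** The first step moves a distance of at least $\eta\bar\gamma/2$ along $\mathbf u_*$, which protects the direction against later drift. Below the critical stepsize, the worst drift comes from rare points and has rate about $2\log n$. Above it, the worst drift comes from oscillation and has rate about $(1-\bar\gamma)\eta/2$, so it grows as fast as the protection.

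The ceiling is therefore specific to a constant stepsize. If only the first step has size $\eta_0$, Lemma 4 gives

$$\tan^2\theta(t)\le\tan^2\theta(1)+\frac{\eta+2\log(2n)}{2\gamma\bar\gamma\eta_0},$$

and the guaranteed alignment tends to $\bar\gamma$ as $\eta_0\to\infty$.

**What remains open.** Theorem 6 is uniform in its parameters, whereas Theorem 7 sends $n$ and $\eta$ to infinity before $\gamma\to0$. Lemma 11 needs this order to keep each iterate away from the region where the sigmoid is unsaturated. We do not know whether the constant $4/(1-\bar\gamma)$ is attained when $\eta$ grows arbitrarily slowly relative to $1/\gamma$. The exact constant for bounded stepsizes is also open.
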